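# How Many Denoising Steps Does Variable Selection Need? Sharp Bounds for Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen and Pan (2025) select variables by running the lasso on data sets drawn from a diffusion model and aggregating the votes. Their guarantee assumes a covariance fidelity that can require polynomially many denoising steps in the sample size $n$. We determine how many steps selection itself requires for the standard DDPM sampler with the exact score of a well-conditioned Gaussian model. Suppose that the irrepresentable condition holds, the sparsity and log-dimension are at most $\log^4 n$, a fixed number of synthetic data sets of size $n$ is drawn, and the nonzero coefficients have size at least $n^{-\delta}$. For $\delta<1/4$, one step suffices. For $1/4<\delta<1/2$, the least number of steps over all data-independent schedules has order $\log n\log\log n$ under the posterior variance rule and $\log^2 n$ under the forward variance rule. The lower bounds need only three predictors. The bounds for the posterior rule also extend to a linear score fitted to the training data.

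## 1 Introduction

Synthetic data are increasingly analyzed as if they had been observed. A common source is the denoising diffusion probabilistic model (DDPM) of Ho et al. (2020), which Kotelnikov et al. (2023) adapted to tables. Each synthetic row is produced in $T$ denoising steps, and a finite $T$ distorts its distribution even when the score is known exactly.

Wang, Shen and Pan (2025) use such data for variable selection. In the spirit of stability selection (Meinshausen and Bühlmann, 2010), they fit the lasso to several synthetic data sets and retain the variables chosen often. Their Theorem 1 proves consistency under the irrepresentable condition and a fidelity condition, their Assumption 2. The latter requires the synthetic and observed Gram matrices to agree entrywise to order $n^{-1/\nu}$ for some $\nu>0$. We ask how much cheaper the generator can be if only the conclusion of that theorem must hold.

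Existing analyses of the sampler measure distance to the target distribution. For Gaussian data, the discretization error has been studied by Pierret and Galerne (2024), Benita et al. (2025), Hurault et al. (2026) and Perbost et al. (2026). Jiao et al. (2025) prove a Kullback–Leibler lower bound of order $d/T^2$ in dimension $d$ for a standard family of schedules. Polylogarithmic dependence on accuracy is possible with other samplers (Chen et al., 2026). Closest to our work, Liu (2026) builds Gaussian samplers from sinc quadrature. At fixed dimension and conditioning they use $O(\log^2(1/\varepsilon))$ score queries for accuracy $\varepsilon$. The converse there counts communicated bits rather than steps.

In this paper, we leave the DDPM sampler unchanged and optimize only its schedule. For well-conditioned Gaussian models we prove matching upper and lower bounds on the number of steps needed for selection, under both standard variance rules. A good schedule shrinks all variances by almost the same factor, which harms fidelity but leaves regression coefficients nearly unchanged. Conversely, too short a schedule either erases a weak signal or replaces a true variable by a null one. The lower bounds cover every data-independent schedule and show that the factor $\log\log n$ cannot be removed.

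## 2 Methodology

### 2.1 Variable Selection

Consider $n$ observations from $y=\mathbf x^T\boldsymbol\beta^*+\epsilon$ with $\mathbf x\in\mathbb R^p$. Let $S=\operatorname{supp}(\boldsymbol\beta^*)$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.

Algorithm 1 of Wang et al. (2025) draws $B$ synthetic data sets $(\mathbf Z^{(i)},\tilde{\mathbf y}^{(i)})$. As they recommend, we give each one $n$ rows. The algorithm computes

$$
\widehat{\boldsymbol\beta}^{(i)}=\arg\min_{\boldsymbol\beta}\Big\{\frac1{2n}\|\tilde{\mathbf y}^{(i)}-\mathbf Z^{(i)}\boldsymbol\beta\|_2^2+\lambda^{(i)}\|\boldsymbol\beta\|_1\Big\},\qquad
\widehat\Pi_j=\frac1B\sum_{i=1}^B I(\widehat\beta^{(i)}_j\ne0),
$$

and returns $\widehat S=\{j:\widehat\Pi_j\ge\pi_{\rm thres}\}$.

### 2.2 Diffusion Sampler

A *schedule* is a sequence $0=a_0<a_1<\dots<a_T<a_{T+1}=1$. These are the usual levels $\bar\alpha$, listed in the order visited. Put $b_k=1-a_k$ and $\alpha_k=a_{k-1}/a_k$. The sampler starts from $\mathbf z_1\sim N(0,I_{p+1})$ and iterates

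$$
\mathbf z_k=\alpha_k^{-1/2}\{\mathbf z_{k-1}+(1-\alpha_k)\mathsf s_{k-1}(\mathbf z_{k-1})\}+\varsigma_k\mathbf g_k,\qquad k=2,\dots,T+1.
$$

Here the $\mathbf g_k$ are independent standard normal vectors and $\varsigma_{T+1}=0$. The output $\mathbf z_{T+1}$ is one synthetic row $(\mathbf x,y)$. For $2\le k\le T$, Ho et al. (2020) propose two rules:

$$
\text{forward: }\ \varsigma_k^2=1-\alpha_k,\qquad\qquad \text{posterior: }\ \varsigma_k^2=(1-\alpha_k)b_k/b_{k-1}.
$$

We use the linear score $\mathsf s_k(\mathbf z)=-\Gamma_k^{-1}\mathbf z$, where $\Gamma_k=a_k\Gamma+b_kI$. It arises in two settings.

- **Exact score.** The data are $N(0,\Gamma)$ with $\Gamma\succ0$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $\mathbf x$.
- **Fitted score.** The matrix $\Gamma=n^{-1}[\mathbf X,\mathbf y]^T[\mathbf X,\mathbf y]$ comes from the training set. Then $\mathsf s_k$ minimizes the denoising loss over linear maps. The data need not be Gaussian, and $p$ may exceed $n$.

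Since $\Gamma_{k-1}-(1-\alpha_k)I=\alpha_k\Gamma_k$, the vectors $\sqrt{a_k}\,\Gamma_k^{-1}\mathbf z_k$, $k\le T$, have independent increments $\sqrt{a_k}\,\varsigma_k\Gamma_k^{-1}\mathbf g_k$. The output is $\Gamma$ times the last of these vectors. Its law is therefore $N(0,\widetilde\Gamma)$, where

$$
\widetilde\Gamma=G(\Gamma),\qquad G(x)=\sum_{k=1}^T\frac{w_kx^2}{(a_kx+b_k)^2}. \tag{1}
$$

The weights are $w_1=a_1$ and, for $k\ge2$,

$$
\text{forward: }\ w_k=a_k-a_{k-1},\qquad\qquad \text{posterior: }\ w_k=(a_k-a_{k-1})b_k/b_{k-1}. \tag{2}
$$

Thus $G(x)$ is a quadrature rule for $\int_0^1x^2(ax+1-a)^{-2}da=x$.

Formula (1) exhibits the familiar first-order error. At $x=2$ the integrand is at least $1$ and has slope at most $-1$. Under either rule,

$$
2-G(2)\ge\frac12\sum_{k=1}^{T+1}(a_k-a_{k-1})^2\ge\frac1{2(T+1)}. \tag{3}
$$

A column with mean square $2$ that is orthogonal to all others has synthetic mean square at most $G(2)$ with probability at least $1/2$. For such a design, Assumption 2 of Wang et al. (2025), with fixed constants, forces $T\gtrsim n^{1/\nu}$.

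### 2.3 Theoretical Guarantees

Let $\Sigma$ be the predictor block of $\Gamma$. Put

$$
\mathbf v=(-\boldsymbol\beta^*,1),\qquad \phi=\|\Sigma_{S,S}^{-1}\|_\infty,\qquad \xi=\|\Gamma_{xy}-\Sigma\boldsymbol\beta^*\|_\infty .
$$

For the exact score $\xi=0$, and for the fitted score $\xi=\|\mathbf X^T\boldsymbol\epsilon\|_\infty/n$.

**Assumption 1 (Irrepresentable and Eigenvalue Conditions).** For constants $\gamma\in(0,1]$ and $K\ge1$,

$$
\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty\le1-\gamma,\qquad \Lambda_{\min}(\Sigma_{S,S})\ge1/K. \tag{4}
$$

In addition, the nonzero eigenvalues of $\Gamma$ lie in $[1/K,K]$, and $\mathbf v^T\Gamma\mathbf v\le K$.

Condition (4) is the design assumption of Wang et al. (2025). We add the remaining bounds and assume nothing about fidelity.

**Theorem 1 (Sufficient Numbers of Steps).** There is $C=C(K,\gamma)$ with the following property. Suppose Assumption 1 holds, $1\le|S|\le s$, $\ell\ge\log(npB)$ and $n\ge Cs^2\ell$. In each case below there is a schedule, depending only on $(n,s,\ell,K,\gamma)$, such that with probability at least $1-1/n$ all $B$ lasso fits with penalty $\lambda$ have the sign pattern of $\boldsymbol\beta^*$.

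**(a)** Posterior rule and either score, with $T\le C\log n\log\log n$, provided $\lambda\ge C(\xi+\sqrt{\ell/n})$ and $\beta_{\min}\ge C\phi\lambda$. For the fitted score, the probability is conditional on the training set.

**(b)** Forward rule and exact score, with $T\le C(\log^2n+\sqrt s)$, under the same conditions on $\lambda$ and $\beta_{\min}$.

**(c)** Exact score, with $T=1$, provided $\lambda=C\sqrt{\ell/n}$ and $\beta_{\min}\ge C^2(\ell/n)^{1/4}$.

Our main result is the converse. A *penalty rule* is any function of the synthetic data that chooses $\lambda^{(1)},\dots,\lambda^{(B)}$. The extended BIC is one example.

**Theorem 2 (Necessary Numbers of Steps).** Fix $\delta\in(0,1/2)$ and either score. There is $c=c(\delta)>0$ such that the following holds for large $n$. Let $B\le n^c$, and take any data-independent schedule with

$$
T\le c\log n\log\log n\quad\text{(posterior rule)},\qquad\qquad T\le c\log^2n\quad\text{(forward rule)}.
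$$

Consider Gaussian models with $p=3$ and $\beta_{\min}\ge n^{-\delta}$ whose covariance satisfies Assumption 1 with $K=2$ and $\gamma=1/2$.

**(a)** If $\delta>1/4$, then for every penalty rule there is such a model with $\mathbb P(\widehat S=S\text{ for some }\pi_{\rm thres})\le1/2$.

**(b)** If some $a_k$ lies in $[1/4,3/4]$, then there is such a model with $S=\{1,2\}$ for which, with probability $1-o(1)$, no choice of penalties and threshold gives $\widehat S=S$. Under the exact score, its synthetic rows follow a Gaussian linear model with support exactly $\{1,3\}$.

To combine the theorems, fix $K\ge2$, $\gamma\le1/2$ and $B$. Let $\mathcal M_{n,\delta}$ consist of the Gaussian models satisfying Assumption 1 with $1\le|S|\le\log^4n$, $\log p\le\log^4n$ and $\beta_{\min}\ge n^{-\delta}$. Let $T^*$ be the least $T$ for which one schedule, penalty rule and threshold achieve $\mathbb P(\widehat S=S)\ge3/4$ throughout $\mathcal M_{n,\delta}$, using the exact score.

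**Corollary 1.** For large $n$,

| Signal exponent | Posterior rule | Forward rule |
|---|---|---|
| $0<\delta<1/4$ | $T^*=1$ | $T^*=1$ |
| $1/4<\delta<1/2$ | $T^*\asymp\log n\log\log n$ | $T^*\asymp\log^2n$ |

The upper bounds follow from Theorem 1 with $s,\ell\asymp\log^4n$, since $\phi\le K\sqrt s$. The lower bounds are Theorem 2(a).

The proofs are in the Appendix. We construct schedules by a fixed-point argument modeled on the topological construction of spherical designs by Bondarenko et al. (2013). The lasso is analyzed by the witness method of Wainwright (2009). The forward lower bound adapts the endpoint idea in Bernstein's (1937) bound for equal-weight quadrature. The posterior lower bound has a different mechanism. Accuracy at moderate noise levels fixes the amount of variance that the sampler may lose, and the same limit must then be respected over $\log\log n$ further scales.

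## 3 Case Study

The schedules in Theorem 1(a) and (b) are not explicit. We give an explicit alternative for the posterior rule and evaluate it on the correlated designs of Wang et al. (2025).

Write $t_k=a_k/b_k$. Under the posterior rule, (2) becomes

$$
w_k/b_k^2=t_k-t_{k-1}+t_1^2I(k=1). \tag{5}
$$

Take $t_k=t_1e^{(k-1)h}$ for $1\le k\le T$, and put $\varrho=(1-e^{-h})/h$. For $x\in[1/K,K]$,

$$
\Big|\frac{G(x)}{\varrho x}-1\Big|\le2\sum_{j\ge1}\frac{2\pi^2j/h}{\sinh(2\pi^2j/h)}+\frac{K^2t_1^2+2K/t_T}{\varrho}. \tag{6}
$$

To see this, let $\omega=1/x$, and let $t^-$ be the largest $t_k\le t$, where $t_0=0$. Then

$$
\frac{G(x)}x=\int_0^\infty\frac{2\omega t^-}{(\omega+t)^3}dt+\frac{\omega t_1^2}{(\omega+t_1)^2}.
$$

On the doubly infinite geometric grid, the integral equals $(1-e^{-h})\sum_k\omega t_k/(\omega+t_k)^2$. This sum samples the logistic density, whose Fourier transform is $\pi u/\sinh(\pi u)$. Poisson summation gives the first term of (6), which is the sinc estimate also used by Liu (2026, Lemma 9). Truncating the grid lowers the integral by at most $t_1^2/\omega^2+2\omega/t_T$. The last term adds at most $t_1^2/\omega$. This proves (6).

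With unit noise variance, the autoregressive and block designs of Wang et al. have joint spectrum in $[10^{-3},10^3]$ for every $p$. Choose $h=1$, $t_1=10^{-6}$ and $T=36$. All variances then shrink by about $37\%$, yet $\widetilde\Gamma/\varrho$ equals $\Gamma$ to relative error $4\times10^{-6}$. By (3), the same uniform accuracy for $\widetilde\Gamma$ itself requires more than $60{,}000$ steps.

## 4 Discussion

For linear scores, covariance fidelity can be far more expensive than variable selection. The factors beyond $\log n$ in Corollary 1 come from the two standard variance rules. If all noise variances, including the initial one, could be chosen freely, Gauss–Legendre weights in (1) would need only $O(\log n)$ steps.

The upper bounds do not cover nonlinear networks or the preprocessing used in tabular diffusion models. The lower bounds concern a schedule fixed in advance and a lasso that treats synthetic rows as data. They are not information-theoretic, since an analyst who knows the schedule could try to invert $G$. The boundary case $\delta=1/4$ is left open.

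## Appendix A: Proof of Theorem 1

### Model and notation

Constants $C,c$ may change between occurrences and depend only on $K,\gamma$. We write $\|\cdot\|$ for the spectral norm. A polynomial $R$ of degree at most $D$ satisfies

$$
\sup_{[0,1]}|R|\le(D+1)^2\int_0^1|R|,\qquad
\int_0^1|R'|\le D\int_0^1\frac{|R(a)|\,da}{\sqrt{a(1-a)}}\le CD^2\int_0^1|R|. \tag{7}
$$

The first bound follows from $\sup|R|^2\le(D+1)^2\int R^2$, obtained by Legendre expansion. The second is the $L^1$ Bernstein inequality for trigonometric polynomials (Zygmund, 1959, Chapter X), after substituting $a=(1-\cos u)/2$. The third follows by splitting the integral at $a(1-a)=D^{-2}$ and using the first.

Lemmas 1 and 2 appear at the end of this appendix.

### Step 1: An exact quadrature for the posterior rule

For $D\ge2$, we find a schedule with $T\le CD\log D$ and a number $\varrho\in[1/2,1]$ such that

$$
\sum_kw_kP(b_k)=\varrho\int_0^1P\qquad\text{whenever }\deg P\le D. \tag{8}
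$$

Use the variables $b=1-a$, $t=a/b$ and $u=\log t$, so that $du=da/(ab)$. Define

$$
F(t)=b^2P(b),\qquad \varphi(u)=-t^2F'(t)=a^2b\{2P(b)+bP'(b)\}.
$$

By (5) and integration by parts,

$$
\varrho\int_0^1P-\sum_kw_kP(b_k)=\int_{\mathbb R}(\varrho-t^-/t)\varphi\,du-t_1^2F(t_1). \tag{9}
$$

Divide $U=[-N\eta,N\eta]$ into cells of length $\eta=1/\{100(D+3)\}$. Put a node $\log t_k$ at every cell endpoint and one movable node in each cell.

Let $\Psi(x)=x-1+e^{-x}$. As the movable node travels from the left endpoint to the midpoint, the cell integral of $1-t^-/t$ decreases strictly from $\Psi(\eta)$ to $2\Psi(\eta/2)$. This range has length $(1-e^{-\eta/2})^2>\eta^2/8$. Choose $\varrho$ so that $(1-\varrho)\eta$ is its midpoint. For each $q_i\in[-1,1]$, we can then place the movable node, continuously in $q_i$, so that $e_q=\varrho-t^-/t$ integrates to $q_i\eta^2/16$ over cell $i$. Also $|e_q|\le\eta$ on $U$.

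We check the hypotheses of Lemma 1, with norms in $L^1(du)$. Since $\varphi$ has degree at most $D+3$ in $a$, (7) gives $\|\varphi'\|_1\le(D+3)\|\varphi\|_1$. Outside $U$ we have $\min(a,b)\le t_1=e^{-N\eta}$. Applying (7) to the polynomial $\varphi/(ab)$ gives

$$
\int_{U^c}|\varphi|\,du\le2t_1(D+2)^2\|\varphi\|_1 .
$$

Finally, $|\varrho-t^-/t|\le1$ everywhere, and

$$
t_1^2|F(t_1)|=t_1^2\Big|\int_{\log t_1}^\infty\varphi\,e^{-u}du\Big|\le t_1\|\varphi\|_1 .
$$

The hypotheses therefore hold once $N\eta\ge\log(CD^3)$. Lemma 1 makes (9) vanish for all $P$, with $T=4N+1\le CD\log D$.

### Step 2: An exact quadrature for the forward rule

Let $N\ge CD^2$, $\eta=1/(N+11/8)$ and $d=3\eta/8$. Divide $U=[\eta,1-d]$ into $N$ cells of length $\eta$. Place nodes $a_k$ at the endpoints and one movable node in each cell. Let $a^-$ be the largest $a_k\le a$. Since $\sum_kw_k=1-d$,

$$
\sum_kw_kP(a_k)-\int_d^1P=\int_0^1\{\max(a-d,0)-a^-\}P'(a)\,da .
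$$

The expression in braces has absolute value at most $\eta$. As a movable node travels from the left endpoint to the midpoint, its cell integral decreases strictly from $\eta^2/8$ to $-\eta^2/8$. The complement of $U$ has length at most $2\eta$. By (7), Lemma 1 applies with $\varphi=P'$. We obtain a schedule with $T=2N+1$ and

$$
\sum_kw_kP(a_k)=\int_d^1P\qquad\text{whenever }\deg P\le D. \tag{10}
$$

### Step 3: From quadrature to covariance

For $x\in[1/K,K]$, the functions $a\mapsto x^2(ax+1-a)^{-2}$ are analytic and uniformly bounded in a fixed complex neighborhood of $[0,1]$. Polynomials of degree $D\le C\log n$ therefore approximate them uniformly within $n^{-2}$. Also $G(0)=0$. Hence (8) gives

$$
(1-1/n)\Gamma\preceq\widetilde\Gamma/\varrho\preceq(1+1/n)\Gamma. \tag{11}
$$

The integral over $[d,1]$ equals $x/(1+d'x)$, where $d'=d/(1-d)\le1/N$. Hence (10) gives

$$
(1-1/n)\Gamma^\sharp\preceq\widetilde\Gamma\preceq(1+1/n)\Gamma^\sharp,\qquad \Gamma^\sharp=(\Gamma^{-1}+d'I)^{-1}. \tag{12}
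$$

### Step 4: Concluding the argument

Dividing the synthetic covariance by a number in $[1/2,1]$ only divides the effective penalty by that number. We apply Lemma 2 in each case.

For (a), take $\bar\Gamma=\widetilde\Gamma/\varrho$, $\bar{\boldsymbol\beta}=\boldsymbol\beta^*$ and $\Sigma^\circ=\Sigma$. By (11), $\|\bar\Gamma-\Gamma\|\le K/n$, and

$$
|\{(\bar\Gamma-\Gamma)\mathbf v\}_j|\le n^{-1}(\Gamma_{jj}\,\mathbf v^T\Gamma\mathbf v)^{1/2}\le K/n.
$$

Thus $\bar\xi\le\xi+K/n$.

For (b), take $N=\lceil C(D^2+\sqrt s)\rceil$, $\bar\Gamma=\widetilde\Gamma$ and $\Sigma^\circ=\Sigma$. The last column of $\Gamma^{-1}$ is $\mathbf v/\sigma^2$. The regression vector of $\Gamma^\sharp$ is therefore $\bar{\boldsymbol\beta}=\boldsymbol\beta^*/(1+d'\sigma^2)$, and its residual variance is at most $K$. We have $\|\Gamma^\sharp-\Gamma\|\le K^2/N$, and (12) gives $\bar\xi\le K/n$ as before.

For (c), take $b_1=(\ell/n)^{1/4}$ and $A=\Gamma^{-1}-I$. In spectral norm,

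$$
\bar\Gamma:=\widetilde\Gamma/a_1=(I+b_1A)^{-2}=I-2b_1A+O(b_1^2).
$$

Take $\Sigma^\circ=I$ and $\bar{\boldsymbol\beta}=-2b_1A_{xy}=2b_1\boldsymbol\beta^*/\sigma^2$. Then $\bar\xi\le Cb_1^2=C\sqrt{\ell/n}$. The sample size condition gives $\|\bar\Sigma-I\|\le Cb_1\le c_1/\sqrt s$.

In each case, the condition on $\beta_{\min}$ makes the error bound in Lemma 2 smaller than $\min_{j\in S}|\bar\beta_j|$. A union bound over the replicates finishes the proof. $\blacksquare$

**Lemma 1.** Let $V$ be a finite-dimensional space of integrable $C^1$ functions on an interval. Let $U$ be a subinterval divided into $J$ cells of length $\eta$. For $q\in[-1,1]^J$, let

$$
\mathcal L_q(\varphi)=\int_Ue_q\varphi+\mathcal R(\varphi)
$$

be a linear functional on $V$, continuous in $q$. Suppose that $|e_q|\le\eta$ and that $e_q$ integrates to $q_i\eta^2/16$ over cell $i$. Suppose also that every $\varphi\in V$ satisfies

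$$
\eta\|\varphi'\|_1\le\frac{\|\varphi\|_1}{100},\qquad \int_{U^c}|\varphi|\le\frac{\|\varphi\|_1}2,\qquad |\mathcal R(\varphi)|\le\frac{\eta\|\varphi\|_1}{100}.
$$

Then $\mathcal L_q=0$ for some $q$.

*Proof.* Fix an inner product on $V$. Let $\varphi_q$ represent $-\mathcal L_q$, so that $\mathcal L_q(\varphi_q)\le0$. Let $\bar\varphi_{q,i}$ be its average over cell $i$. The map that clips each $q_i+\bar\varphi_{q,i}$ to $[-1,1]$ has a fixed point by Brouwer's theorem. At that point $q_i\bar\varphi_{q,i}=|\bar\varphi_{q,i}|$ for all $i$.

On each cell, $\varphi_q$ differs from its average by at most the cell integral of $|\varphi_q'|$. Consequently,

$$
\mathcal L_q(\varphi_q)\ge\frac\eta{16}\int_U|\varphi_q|-\frac{17}{16}\eta^2\|\varphi_q'\|_1-|\mathcal R(\varphi_q)|\ge\frac{\eta}{100}\|\varphi_q\|_1 .
$$

Hence $\varphi_q=0$. $\blacksquare$

**Lemma 2.** Consider $n$ independent $N(0,\bar\Gamma)$ rows, where $\|\bar\Gamma\|\le2K$ and $\bar\Gamma$ has predictor block $\bar\Sigma$. Let $\bar{\boldsymbol\beta}$ be supported on $S$, with $\operatorname{Var}(y-\mathbf x^T\bar{\boldsymbol\beta})\le4K$. Put $\bar\xi=\|\bar\Gamma_{xy}-\bar\Sigma\bar{\boldsymbol\beta}\|_\infty$. Let $\Sigma^\circ$ satisfy (4) and $\|\Sigma^\circ\|\le K$, and put $\phi^\circ=\|(\Sigma^\circ_{S,S})^{-1}\|_\infty$. There are $c_1,C_1>0$ such that, if

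$$
\|\bar\Sigma-\Sigma^\circ\|\le c_1/\sqrt s,\qquad n\ge C_1s^2\ell,\qquad \lambda\ge C_1(\bar\xi+\sqrt{\ell/n}),
$$

then with probability at least $1-1/(nB)$ the lasso solution is unique, is supported in $S$, and satisfies $\|\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}\|_\infty\le2(1+\phi^\circ)\lambda$.

*Proof.* Let $\widehat\Gamma$ be the sample Gram matrix and $\mathbf h=\widehat\Gamma_{xy}-\widehat\Sigma\bar{\boldsymbol\beta}$. We use Bernstein's inequality and the Gaussian sample covariance bound (Vershynin, 2018, Theorems 2.8.1 and 4.6.1). Outside an event of probability $4pe^{-2\ell}\le1/(nB)$,

$$
\|\mathbf h\|_\infty\le\bar\xi+C\sqrt{\ell/n}\le\gamma\lambda/8,\qquad
\max_j\|(\widehat\Sigma-\bar\Sigma)_{S\cup j,S\cup j}\|\le C\sqrt{(s+\ell)/n}\le c_1/\sqrt s .
$$

Each row of $\widehat\Sigma_{S,S}^{-1}$ and of $W=\widehat\Sigma_{S^c,S}\widehat\Sigma_{S,S}^{-1}$ is then within $Cc_1/\sqrt s$ in $\ell_2$, hence within $Cc_1$ in $\ell_1$, of its counterpart for $\Sigma^\circ$. For small $c_1$, this gives $\|W\|_\infty\le1-\gamma/2$ and $\|\widehat\Sigma_{S,S}^{-1}\|_\infty\le1+\phi^\circ$.

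The lasso restricted to $S$ satisfies $\widehat{\boldsymbol\beta}_S-\bar{\boldsymbol\beta}_S=\widehat\Sigma_{S,S}^{-1}(\mathbf h_S-\lambda\mathbf u_S)$ with $\|\mathbf u_S\|_\infty\le1$. This yields the error bound. The remaining dual coordinates satisfy

$$
\lambda^{-1}\|\mathbf h_{S^c}-W(\mathbf h_S-\lambda\mathbf u_S)\|_\infty\le\gamma/8+(1-\gamma/2)(1+\gamma/8)<1 .
$$

Strict dual feasibility and invertibility of $\widehat\Sigma_{S,S}$ make the restricted solution the unique solution. $\blacksquare$

## Appendix B: Proof of Theorem 2

### Model and notation

All constants are uniform over schedules. Put

$$
M=\sum_kw_k,\qquad \mu=\frac1M\sum_kw_k\delta_{b_k},\qquad m_j=\int b^jd\mu,\qquad \theta=2m_1\in(0,2).
$$

Both rules satisfy $(a_k-a_{k-1})b_k\le w_k\le a_k-a_{k-1}$. Therefore

$$
M\le1,\qquad \mu([b_k,1])\ge a_kb_k,\qquad \theta\ge2a_kb_k^2. \tag{13}
$$

If $\Gamma^{-1}=I+A$, then (1) says that

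$$
\widetilde\Gamma^{-1}=f(A)/M,\qquad f(\zeta)=\Big\{\int(1+b\zeta)^{-2}d\mu(b)\Big\}^{-1}.
$$

We have $f(0)=1$ and $f'(0)=\theta$. Fix $r=1/200$. Since $f'=f^2\int2b(1+b\zeta)^{-3}d\mu$,

$$
0.9\,\theta\le f'\le1.1\,\theta\quad\text{on }[-2r,2r]. \tag{14}
$$

Let $f_0$ be the affine function agreeing with $f$ at $\pm r$. Define the curvature

$$
\Delta=\max_{[-r,r]}|f-f_0|\le1 .
$$

Every model below has $\|A\|\le r$, so it satisfies Assumption 1 with $K=2$ and $\gamma=1/2$. The fitted score replaces $A$ by $\widehat A=A+O_P(n^{-1/2})$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm. Thus (14) gives

$$
\|f(\widehat A)-f(A)\|_F=O_P(\theta n^{-1/2}). \tag{15}
$$

### Step 1: Curvature exchanges a true and a null variable

Suppose $\Delta>0$ is attained at $\zeta_0$. Let

$$
A=\operatorname{diag}(-r,\zeta_0,r,0),\qquad \mathbf e=(1,1,1,0)/\sqrt3 .
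$$

Let $\mathbf u$ and $\tilde{\mathbf u}$ be the components of $A\mathbf e$ and $f(A)\mathbf e$ orthogonal to $\mathbf e$. For any function $h$, this component of $h(A)\mathbf e$ has length equal to the standard deviation of $h(-r),h(\zeta_0),h(r)$. Hence $r/2\le\|\mathbf u\|_2\le r$, and (14) gives $\|\tilde{\mathbf u}-\theta\mathbf u\|_2\le0.1\,\theta\|\mathbf u\|_2$. In particular, the angle $\psi$ between $\mathbf u$ and $\tilde{\mathbf u}$ is below $\pi/4$.

The vector $(r-\zeta_0,-2r,r+\zeta_0,0)$ is orthogonal to $\mathbf e$ and $A\mathbf e$, and has length at most $\sqrt8\,r$. Its inner product with $f(A)\mathbf e$ has absolute value $2r\Delta/\sqrt3$. Therefore

$$
\|\tilde{\mathbf u}\|_2\sin\psi\ge\Delta/\sqrt6 .
$$

Make $\mathbf e$ the response axis. Choose orthonormal predictor axes in $\mathbf e^\perp$ so that $\mathbf u$ and $\tilde{\mathbf u}$ have the respective directions

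$$
(\sqrt{\cos\psi},\sqrt{1-\cos\psi},0),\qquad(\sqrt{\cos\psi},0,\sqrt{1-\cos\psi}).
$$

This is possible because these unit vectors have inner product $\cos\psi$.

Take the model with precision matrix $I+A$. Its real and exact-score synthetic regression vectors are $\boldsymbol\beta^*=-\mathbf u/(1+\mathbf e^TA\mathbf e)$ and $\tilde{\boldsymbol\beta}=-\tilde{\mathbf u}/(\mathbf e^Tf(A)\mathbf e)$. Thus

$$
S=\{1,2\},\qquad \operatorname{supp}(\tilde{\boldsymbol\beta})=\{1,3\},\qquad \beta_{\min}\ge c\Delta/\theta,\qquad |\tilde\beta_3|\ge c\Delta. \tag{16}
$$

Now suppose that $B\le n$ and

$$
\Delta\ge n^{-1/2+\iota}\quad\text{for some fixed }\iota>0. \tag{17}
$$

Rescale the synthetic data by $M^{-1/2}$. Their covariance $f(A)^{-1}$ is within $0.03$ of the identity. Let $\widehat\Sigma$ and $\widehat{\boldsymbol\beta}^{\rm LS}$ be the Gram matrix and least squares estimate of a replicate. Under the exact score, Gaussian concentration shows that all replicates satisfy

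$$
\|\widehat\Sigma^{-1}-I\|_\infty\le1/2,\qquad \|\widehat{\boldsymbol\beta}^{\rm LS}-\tilde{\boldsymbol\beta}\|_\infty\le|\tilde\beta_3|/10,
$$

except with probability $CBe^{-cn\Delta^2}=o(1)$. Under the fitted score, (15) moves the synthetic covariance and regression vector by $o_P(\Delta)$. The same event therefore has probability $1-o(1)$.

A lasso solution has the form $\widehat{\boldsymbol\beta}=\widehat{\boldsymbol\beta}^{\rm LS}-\lambda\widehat\Sigma^{-1}\mathbf z$, where $\mathbf z\in\partial\|\widehat{\boldsymbol\beta}\|_1$. If $\widehat\beta_2\ne0$, then

$$
0<z_2\widehat\beta_2\le|\tilde\beta_3|/10-\lambda/2.
$$

It follows that $|\widehat\beta_3|\ge0.9|\tilde\beta_3|-1.5\lambda>0$. On this event, $\widehat\Pi_3\ge\widehat\Pi_2$ for every choice of penalties, so no threshold returns $S$.

It remains to bound $\Delta$ from below.

### Step 2: Small curvature forces uniform moments

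On $|\zeta|\le1/10$ we have $|1/f-1|<1/4$, so $f-f_0$ is analytic and uniformly bounded there. Apply the two-constants theorem (Ransford, 1995, Section 4.3) to this disc slit along $[-r,r]$. It gives $|f-f_0|\le C\Delta^{\omega(\zeta)}$, where $\omega$ is the harmonic measure of the slit. Moreover, $\omega(\zeta)\to1$ as $\zeta\to0$.

For each $\vartheta\in(0,1)$, we thus have $|f-f_0|\le C\Delta^\vartheta$ on a fixed disc about zero. Subtracting the linear Taylor polynomial of $f-f_0$ gives $|f-1-\theta\zeta|\le C_\vartheta\Delta^\vartheta$ there. Taking reciprocals and applying Cauchy's estimates yields

$$
|m_j-\theta^j/(j+1)|\le C_\vartheta^{\,j}\Delta^\vartheta,\qquad j\ge1. \tag{18}
$$

For the rest of this step and in Steps 3 and 4, assume

$$
\theta\ge\theta_0,\qquad \Delta\le e^{-L},\qquad L\text{ large},
$$

where $\theta_0$ is the constant in Lemma 3 below. A polynomial of degree $D$ has coefficients bounded by $C^D$ times its supremum on $[0,\theta]$. Using (18) with $\vartheta=1/2$ and $D=\lfloor cL\rfloor$ gives

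$$
\Big|\int P\,d\mu-\frac1\theta\int_0^\theta P\Big|\le e^{-D}\sup_{[0,\theta]}|P|\qquad\text{whenever }\deg P\le D. \tag{19}
$$

For odd $N$, define the Jackson-type kernel

$$
J_N(y)=\Big\{\frac{\sin(N\arcsin y)}{Ny}\Big\}^8 .
$$

It is a nonnegative even polynomial of degree $8(N-1)$. On $[-1,1]$ it is at most $\min\{1,|Ny|^{-8}\}$, and for $|y|\le1/N$ it is at least $2^{-8}$. Choose $N\asymp D$ with $8N\le D$.

For $x_0\in[0,\theta]$, consider

$$
P(b)=\{h^2-(b-x_0)^2\}J_N((b-x_0)/2).
$$

Its integral over $[0,\theta]$ is at least $ch^2/N-C/N^3$. This exceeds $N^{-3}$ when $h$ is a large enough multiple of $1/N$. By (19), $\int P\,d\mu>0$, so $P$ is positive at some node. Thus

$$
\text{every point of }[0,\theta]\text{ is within }C/D\text{ of some }b_k. \tag{20}
$$

### Step 3: Counting steps under the posterior rule

For $0<x\le b_1$, let $x^+$ be the smallest $b_k\ge x$, and put $\chi(x)=x/x^+$. Given a polynomial $Q$ of degree at most $D$, set $P(b)=b^{-2}\int_0^bxQ(x)dx$. By (5), $\sum_{j\le k}w_j/b_j^2=1/b_k-1+t_1^2$. Fubini's theorem gives

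$$
M\int P\,d\mu=\int_0^{b_1}\{\chi(x)-(1-t_1^2)x\}Q(x)dx,\qquad
\int_0^\theta P=\int_0^\theta(1-x/\theta)Q(x)dx .
$$

Let $\rho=\theta_0/2$. Then $\rho\le\min(b_1,\theta)$, and both $t_1$ and $M/\theta$ are bounded. Define the affine function

$$
H(x)=1-(1-t_1^2)x-(M/\theta)(1-x/\theta).
$$

From (19),

$$
\Big|\int_0^\rho(1-\chi-H)Q\Big|\le C\int_\rho^2|Q|+e^{-D}\sup_{[0,2]}|Q|. \tag{21}
$$

We first show that $H$ is small. By (20), $0\le1-\chi\le C/D$ on $[\rho/8,\rho]$. For $x_0\in\{\rho/4,\rho/2\}$, use

$$
Q(x)=\{1-(x-x_0)^2/4\}^{\lfloor D/2\rfloor}.
$$

This polynomial is symmetric about $x_0$. Its integral over $|x-x_0|\le\rho/8$ has order $D^{-1/2}$, and elsewhere in $[0,2]$ it is at most $e^{-cD}$. Hence (21) gives $|H(x_0)|\le C/D$ at both points. Since $H$ is affine, $|H|\le C/D$ on $[0,\rho]$.

We next transfer this bound to small scales. Use

$$
Q(x)=x^{-1}\{(1-x/2)^{\lfloor\sqrt D\rfloor}-(1-x/2)^D\}.
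$$

On $[0,2]$ we have $0\le Q\le\min(D,1/x)$, and on $[\rho,2]$ we have $Q\le Ce^{-c\sqrt D}$. On $[4/D,D^{-1/2}]$ we have $Q\ge1/(3x)$. Since $1-\chi\ge0$, (21) yields

$$
\int_{4/D}^{D^{-1/2}}(1-\chi(x))\frac{dx}x\le\frac{C\log D}D .
$$

This interval has logarithmic length $\Lambda\asymp\log D$, and the nodes cut it into at most $T+1$ pieces. A piece of logarithmic length $h$ contributes at least $\Psi(h)=h-1+e^{-h}$. By convexity, $\bar h=\Lambda/(T+1)$ satisfies $\Psi(\bar h)/\bar h\le C/D$. Since $\Psi(h)/h\ge c\min(h,1)$, we obtain $\bar h\le C/D$. Therefore

$$
T\ge cL\log L. \tag{22}
$$

### Step 4: Counting steps under the forward rule

The function $E_N(x)=J_N(\sqrt x)$ extends to the eighth power of a polynomial whose roots lie in $(0,1)$, and $E_N(0)=1$. Hence $E_N\ge2^{-8}$ on $(-\infty,N^{-2}]$. Also $\int_0^1E_N\asymp N^{-2}$ and $\int_0^1x^2E_N\le CN^{-6}$.

Take $h=C/N^2$ with $C$ large, so that $\int_0^1(h^2-x^2)E_N(x)dx\ge N^{-6}$. Apply (19) to this integrand, first with $x=b/\theta$ and then with $x=1-b/\theta$. The first choice gives $b_T\le2h$. The second gives a node with $|1-b_k/\theta|\le h$.

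Choose an odd $N'\le N$ with $N'\asymp N$ and $(N')^{-2}\ge h$. The forward weights telescope, so another use of (19) gives

$$
1-b_k=M\mu([b_k,1])\le2^8\int E_{N'}(1-b/\theta)\,d\mu(b)\le C/D^2 .
$$

Thus $1-\theta\le C/D^2$. Finally, $M=1-b_T$ and

$$
M\theta=2\sum_kw_kb_k=1-b_T^2-\sum_kw_k^2.
$$

By Cauchy–Schwarz,

$$
M^2/T\le\sum_kw_k^2=M(1+b_T-\theta)\le C/D^2 .
$$

Since $M\ge1/2$, it follows that

$$
T\ge cL^2. \tag{23}
$$

### Step 5: Concluding the argument

**Case 1: $\theta\ge\theta_0$.** Apply (22) or (23) with $L=(\delta/2)\log n$. If the constant in Theorem 2 is small enough, the bound on $T$ forces $\Delta>n^{-\delta/2}$. Then (17) holds, and (16) gives $\beta_{\min}\ge n^{-\delta}$. Step 1 shows that selection fails with probability $1-o(1)$.

A level $a_k\in[1/4,3/4]$ gives $\theta\ge1/32$ by (13). This proves part (b).

For the remaining cases, let $\delta>1/4$. Choose $\kappa\in(1/2-\delta,1/4)$ and $\vartheta\in(4\kappa,1)$.

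**Case 2: $n^{-\kappa}\le\theta<\theta_0$.** Lemma 3 and (18) give $\Delta\ge c\theta^{2/\vartheta}$. Since $2\kappa/\vartheta<1/2$, condition (17) holds. Moreover,

$$
\Delta/\theta\ge cn^{-(2\kappa/\vartheta-\kappa)},\qquad 2\kappa/\vartheta-\kappa<1/2-\kappa<\delta .
$$

Thus $\beta_{\min}\ge n^{-\delta}$, and Step 1 applies again.

**Case 3: $\theta<n^{-\kappa}$.** For $j=1,2,3$, take

$$
A=-n^{-\delta}(\mathbf e_j\mathbf e_y^T+\mathbf e_y\mathbf e_j^T).
$$

This model has $\boldsymbol\beta^*=n^{-\delta}\mathbf e_j$. By (14), $\|f(A)-I\|\le C\theta n^{-\delta}$. By (15), the same bound holds for $\widehat A$ with probability $1-o(1)$. Given the score, the Kullback–Leibler divergence of all synthetic rows from $N(0,MI)^{\otimes nB}$ is then at most $CBn^{1-2\kappa-2\delta}$. This tends to zero if $B\le n^c$ and $c$ is small.

By Pinsker's inequality, the three synthetic laws are within $o(1)$ of a common law in total variation. Success in model $j$ requires $\widehat\Pi_j>\max_{i\ne j}\widehat\Pi_i$. These three events are disjoint and depend only on the synthetic data. One model therefore has success probability at most $1/3+o(1)$. This completes part (a). $\blacksquare$

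It remains to prove the lemma used in Case 2.

**Lemma 3.** There are universal constants $\theta_0\in(0,1/32)$ and $c_0>0$ such that, under either rule, $\theta\le\theta_0$ implies

$$
|m_2-\theta^2/3|+|m_3-\theta^3/4|\ge c_0\theta^2 .
$$

*Proof.* Otherwise there is a sequence of schedules with $\theta\to0$, $m_2\sim\theta^2/3$ and $m_3=o(\theta^2)$. Let $k$ be the first index with $b_k\le1/2$. By (13), $b_k\to0$ and $a_{k-1}\to0$.

The earlier nodes have $\mu$-mass at most $8m_3=o(\theta^2)$. Hence the sums $M_i=\sum_{j\ge k}w_jb_j^i$ satisfy

$$
M_0M_2/M_1^2\to4/3. \tag{24}
$$

Pass to a subsequence on which one of the following two cases always holds.

If the rule is forward or $k=1$, then $w_k=a_k-a_{k-1}\to1$. We have $M_0\le1$, $M_2\le b_kM_1$ and $M_1\ge w_kb_k$. The ratio in (24) is at most $1/w_k\to1$, a contradiction.

Otherwise, $w_j=b_j^2(1/b_j-1/b_{j-1})$ for all $j\ge k$. Dropping the term $1/b_{k-1}\le2$ changes $w_k$ by a factor $1+o(1)$. Fubini's theorem, as in Step 3, gives

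$$
M_i\sim(i+2)b_k^{i+1}I_i,\qquad I_i=\int_0^1x^i\chi(b_kx)dx,\qquad x\le\chi(b_kx)\le1 .
$$

Let $R(x)=(x-1/3)(x-6/5)$, which is negative on $(1/3,1]$. Then

$$
I_2-\frac{23}{15}I_1+\frac25I_0\le\int_0^1xR(x)dx+\int_0^{1/3}R(x)dx=-\frac{11}{180}+\frac{49}{810}<0 .
$$

The arithmetic–geometric mean inequality gives $I_0I_2/I_1^2\le529/360$. The ratio in (24) therefore has limit superior at most

$$
\frac89\cdot\frac{529}{360}=\frac{529}{405}<\frac43,
$$

again a contradiction. $\blacksquare$
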